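# Independent Kernel Matrices Interlace: Distribution-Free Eigenvalue Rigidity at the Square Root of the Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much the spectrum of a kernel matrix can change when the sample is drawn again, if nothing is known about the kernel or the data. Cauchy interlacing shows that an eigenvalue moves past at most about $\sqrt n$ of its neighbours, where $n$ is the sample size. We prove that the sample size can be removed from this bound. Up to a relative tolerance $\varepsilon$, the $j$-th eigenvalue moves past at most $\sqrt{d_j}\,\mathrm{polylog}(d_j/\varepsilon)$ neighbours, where $d_j\asymp j+\sum_{l>j}\lambda_l^2/\lambda_j^2$ is computed from the observed spectrum. This holds simultaneously for all $j$, for every positive semidefinite kernel and every distribution, without boundedness, moment or eigengap conditions. The square root is optimal. The proof rests on an identity that turns the sensitivity of the resolvent to a sample point into a Rademacher average. As a case study, we show that the $i$-th eigenvalue of a power-law spectrum is reproducible to relative accuracy $i^{-1/2}$, up to logarithms.

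## 1 INTRODUCTION

The eigenvalues of a kernel matrix decide how many components kernel PCA retains and how many degrees of freedom kernel ridge regression uses. They are computed from one sample, so one would like to know how different they would be on another. Most answers depend on quantities that are not observed, such as population eigengaps or moments of the eigenfunctions.

(Reyhani et al., 2012) proposed an answer of a different kind. They noticed in simulations that eigenvalues fluctuate less where the spectrum is more closely spaced. They suggested that the spacing of the sample spectrum alone controls concentration, whatever the kernel. Their tools were Cauchy interlacing and bounded differences. These tools show that an eigenvalue stays within about $\sqrt n$ gaps of its typical position. Such a bound gives no upper estimate for the first $\sqrt n$ eigenvalues, and it deteriorates as data are added.

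In this paper we determine the correct number of gaps, up to logarithmic factors. It is the square root of the effective dimension at the level of the eigenvalue, and it does not depend on $n$. The statement allows a relative tolerance $\varepsilon$, which enters only through $\log(1/\varepsilon)$. To our knowledge the result is new even for sample covariance matrices in $\mathbb R^p$. There it replaces the distribution-free fluctuation bound $\min(\sqrt n,p)$ for the eigenvalue counting function by $\sqrt p\,\mathrm{polylog}(p/\varepsilon)$.

Section 2 fixes notation and reviews earlier bounds. Section 3 states and proves the results. Section 4 treats power-law spectra as a case study.

## 2 PREVIOUS RESULTS

We make only the following assumption.

**Assumption 1.** *The points $x_1,\dots,x_n$ are drawn independently from a distribution $P$ on a measurable space, and $k$ is a measurable real positive semidefinite kernel. The kernel matrix is $[K_n]_{ij}=k(x_i,x_j)/n$, and $K_n'$ is an independent copy of $K_n$.*

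Eigenvalues are listed in decreasing order, and $\mu_i$ is the smallest median of $\lambda_i(K_n)$. For a positive semidefinite matrix $A$ and $t>0$, the counting function and the effective dimension are

$$N_A(t)=\#\{i:\lambda_i(A)>t\},\qquad D_A(t)=1+\sum_i\Big(\frac{\lambda_i(A)}{\lambda_i(A)+t}\Big)^2 .$$

Both are nonincreasing in $t$. Moreover $N_A(t)\le4D_A(t)$ and $D_A(t/2)\le4D_A(t)$.

We write $A_I$ for the principal submatrix on an index set $I$. The Euclidean, operator, Frobenius and $L^q$ norms are $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$. The letters $c,C$ denote positive universal constants that may change from line to line.

The classical bound for bounded kernels is the same for every eigenvalue.

**Theorem 2.1** (Shawe-Taylor et al., 2005). *If $k(x,x)\le R^2$ for all $x$, then*

$$P\{|\lambda_i(K_n)-\mathbb E\lambda_i(K_n)|>\epsilon\}\le2\exp(-2n\epsilon^2/R^4).$$

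Theorem 3.1 of (Reyhani et al., 2012) asserts a deviation of order $\sqrt n\,(\lambda_i-\lambda_{i+1})$. It uses a random gap as the constant in the bounded difference inequality, which requires deterministic constants. The rigorous conclusion from the same ingredients concerns the counting function.

**Theorem 2.2** (Guntuboyina & Leeb, 2009, Theorem 1(ii), in kernel notation). *For all $t,r>0$,*

$$P\{|N_{K_n}(t)-\mathbb EN_{K_n}(t)|\ge r\}\le2\exp(-2r^2/n).$$

(Chatterjee & Ledoux, 2009) obtain the same scale for random principal submatrices. Both papers give examples attaining $\sqrt n$, and in these examples the effective dimension is of order $n$.

Sharper results are known under further hypotheses. Limit theorems and perturbation bounds compare sample and population eigenvalues under conditions on the kernel, its eigenfunctions or its gaps (Koltchinskii & Giné, 2000; Braun, 2006; Araya Valdivia, 2018; Jirak & Wahl, 2018; Bae & Polonik, 2026; Stankewitz & Wahl, 2026). Local laws and deterministic equivalents apply when the features have independent coordinates or satisfy convex concentration (Knowles & Yin, 2017; Cheng, 2026). These results also locate the spectrum, which we do not attempt. We know of none that improves the scale of Theorem 2.2 under Assumption 1 alone.

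## 3 RESULTS

Our main result says that two independent kernel matrices interlace, with a lag that can be read from either one.

**Theorem 3.1** (Interlacing of independent kernel matrices). *There is a universal constant $C$ with the following property. Take Assumption 1 and $\varepsilon,\delta\in(0,\frac12]$. For each $j$ with $\lambda_j(K_n)>0$, put*

$$d_j=D_{K_n}(\lambda_j(K_n)),\qquad r_j=\Big\lceil C\sqrt{d_j}\,\log^4\frac{d_j}{\varepsilon\delta}\Big\rceil .$$

*With probability at least $1-\delta$, for all such $j$ with $j>r_j$,*

$$\lambda_j(K_n')\le(1+\varepsilon)\lambda_{j-r_j}(K_n),\qquad \lambda_j(K_n)\le(1+\varepsilon)\lambda_{j-r_j}(K_n').\tag{1}$$

*The same statement holds with the medians $\mu_i$ in place of the eigenvalues $\lambda_i(K_n')$.*

If the kernel has rank at most $p$, then $d_j\le p+1$ for all $j$ and $n$. In general $d_j$ and $r_j$ are nondecreasing in $j$. Applying the median form of (1) at $j=i$ and $j=i+r$ gives a gap bound of the kind sought in (Reyhani et al., 2012).

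**Corollary 3.1** (Gaps control concentration). *Write $\lambda_i=\lambda_i(K_n)$. With probability at least $1-\delta$, for all integers $i,r$ with $\lambda_{i+r}>0$ and $r_{i+r}\le r<i$,*

$$\frac{\lambda_{i+r}}{1+\varepsilon}\le\mu_i\le(1+\varepsilon)\lambda_{i-r},\qquad\text{hence}\qquad|\lambda_i-\mu_i|\le\lambda_{i-r}-\lambda_{i+r}+\varepsilon\lambda_{i-r}.$$

**Example 1** (The square root is necessary). Let $p$ be large and $n\ge2p$. Let $P$ be uniform on a finite set so large that the sample points are distinct with probability close to one. Put $k(x,y)=f(x)\mathbf 1\{x=y\}$, where $f=2$ on a fraction $p/n$ of the set, $f=1$ on another such fraction, and $f=0$ elsewhere.

The numbers $T,T'$ of points with $f=2$ in the two samples are independent binomials of variance at least $p/2$. So, with probability bounded below, $T'\ge j:=T+\lceil\sqrt p\rceil$, $\lambda_j(K_n)=1/n$ and $d_j\le3p$. On this event $\lambda_j(K_n')=2\lambda_{j-r}(K_n)$ for every $0\le r<\sqrt p$. A lag of order $\sqrt{d_j}$ is therefore needed even for $\varepsilon=\frac12$.

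The proofs use four standard facts. For a function $F$ of a set $I$, write $\Delta_jF=F(I\cup\{j\})-F(I\setminus\{j\})$.

* **Cauchy interlacing.** The eigenvalues of $A_{I\setminus\{j\}}$ interlace those of $A_{I\cup\{j\}}$. In particular, $N_{A_I}(t)$ and $D_{A_I}(t)$ increase with $I$.
* **Convex concentration** (Talagrand, 1996). If $f$ is convex and $1$-Lipschitz, and $s$ is uniform on $\{-1,1\}^m$ or $\{0,1\}^m$, then $\|f(s)-\mathbb Ef(s)\|_q\le C\sqrt q$ for $q\ge2$.
* **Efron–Stein inequality** (Boucheron et al., 2013). For a uniformly random subset $I$, we have $\operatorname{Var}F\le\frac14\sum_j\mathbb E(\Delta_jF)^2$.
* **Freedman's inequality** (Freedman, 1975). A martingale with increments bounded by $1$ and predictable variation at most $v$ deviates from its initial value by $x$ or more with probability at most $2\exp(-x^2/(2v+2x))$.

Theorem 3.1 follows from a statement about one deterministic matrix.

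**Theorem 3.2** (Random principal submatrices). *Let $K$ be a real positive semidefinite $m\times m$ matrix, and let $I$ be a uniformly random subset of $\{1,\dots,m\}$. Fix $t>0$ and $\varepsilon,\delta\in(0,\frac12]$, and put $d=D_K(t)$ and $L=\log(d/(\varepsilon\delta))$. There is a nonrandom integer $\nu\in[0,4d]$ such that each of the following holds with probability at least $1-\delta$:*

$$N_{K_I}(e^{\varepsilon}t)-C\sqrt d\,L^{7/2}\le\nu\le N_{K_I}(e^{-\varepsilon}t)+C\sqrt d\,L^{7/2},\tag{2}$$

$$d\le C\big(D_{K_I}(t)+\log(1/\delta)\big).\tag{3}$$

**Proof of Theorem 3.1.** Pool the two samples, and let $K$ be the $2n\times2n$ matrix with entries $k(x_i,x_j)/n$. By exchangeability we may condition on $K$ and take $K_n=K_I$ and $K_n'=K_{I^c}$, with $I$ uniform among subsets of size $n$.

Under the uniform law on all subsets, both $|I|\ge n$ and $|I|\le n$ have probability at least $\frac12$. So conditioning on $|I|=n$ at most doubles the probability of an increasing or decreasing event. By interlacing, the failure of each of the three inequalities in (2) and (3) is such an event.

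We next make these inequalities uniform in $t$. Let $b(t)=\lfloor D_K(t)\rfloor$. Apply Theorem 3.2 at $t$ with parameters $\varepsilon'=\varepsilon/6$ and $\delta_b=c\delta/b^3$, and call the resulting integer $\nu(t)$. Weaken (2) by replacing $d$ with $b+1$, and weaken (3) by replacing $d$ with $b$.

Fix a pair $(b,\nu)$ and one of the three inequalities. As $t$ ranges over the thresholds with $(b(t),\nu(t))=(b,\nu)$, the failure events are nested, because $N_{K_I}$ and $D_{K_I}$ are monotone in $t$. Their union thus has probability at most $2\delta_b$. There are at most $9b$ values of $\nu$ for each $b$. Hence, for small $c$, with probability at least $1-\delta/2$ all three inequalities hold for all $t$, for both $I$ and $I^c$.

On this event, (3) gives $D_K(t)\le C(D_{K_n}(t)+\log(1/\delta))$, after the term $\log b$ is absorbed into the left side. Then (2) gives, for all $t>0$,

$$N_{K_n'}(e^{\varepsilon'}t)\le N_{K_n}(e^{-\varepsilon'}t)+r(t),\qquad N_{K_n}(e^{\varepsilon'}t)\le N_{K_n'}(e^{-\varepsilon'}t)+r(t),\tag{4}$$

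where $r(t)=C\sqrt{D_{K_n}(t)}\log^4(D_{K_n}(t)/(\varepsilon\delta))$. Choose the constant in $r_j$ so that $r(t)\le r_j$ for all $t\ge\lambda_j(K_n)/2$, and put $i=j-r_j$.

Taking $t=e^{\varepsilon'}\lambda_i(K_n)$ in the first inequality of (4) gives $N_{K_n'}(e^{2\varepsilon'}\lambda_i(K_n))\le j-1$. Taking $t=e^{-2\varepsilon'}\lambda_j(K_n)$ in the second gives $N_{K_n'}(e^{-3\varepsilon'}\lambda_j(K_n))\ge i$. Since $e^{3\varepsilon'}\le1+\varepsilon$, this proves (1).

Finally, by Markov's inequality, outside an event of probability $\delta$ the conditional probability of (1) given $K_n$ exceeds $\frac12$. A half-line that contains $\lambda_i(K_n')$ with probability greater than $\frac12$ contains $\mu_i$. This gives the statement for medians. □

The rest of this section proves Theorem 3.2. By scaling we take $t=1$, so that $d=D_K(1)\ge1$. Let $\sigma\in\{0,1\}^m$ be the indicator of $I$, and put $s_j=2\sigma_j-1$. For a set of indices $B$, let $\mathbb E_B$ be the expectation over $(\sigma_j)_{j\in B}$ with the other coordinates fixed. For $0<\eta\le1$ put

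$$z=1+\mathrm i\eta,\qquad S_z(I)=\operatorname{tr}(K_I-z)^{-1}+|I|/z .$$

The main step bounds the *averaged* gradient of $\eta S_z$ with only a logarithmic loss as $\eta\to0$.

**Proposition 3.3.** *For every $B$ and all values of the coordinates outside $B$,*

$$\Big(\sum_{j\in B}\big|\eta\,\mathbb E_B\Delta_jS_z\big|^2\Big)^{1/2}\le C\sqrt d\,\log^{3/2}(2d/\eta).$$

Section 3.1 shows that $\eta\Delta_jS_z$ is essentially the increment of a bounded function of the $j$-th row of a resolvent. Its average is therefore a correlation between that function and the sign $s_j$. Sections 3.2 and 3.3 show that these correlations are small, because after a Gaussian projection they can arise through only $O(d)$ parameters.

### 3.1 THE EFFECT OF ONE SAMPLE POINT

Fix $j$, and put $J=I\cup\{j\}$ and $I'=I\setminus\{j\}$. Define the leverage $\ell_j$ and a majorant $\omega_j$ by

$$\ell_j=[K_J(K_J+1)^{-1}]_{jj},\qquad\omega_j=|K_J(K_J+1)^{-1}e_j|.$$

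Neither depends on $\sigma_j$, and $0\le\ell_j\le\omega_j\le1$. Also $\sum_{j\in I}\omega_j^2=D_{K_I}(1)-1\le d$. Consequently

$$\mathbb E_B\sum_{j\in B}\omega_j^2=2\,\mathbb E_B\sum_{j\in B\cap I}\omega_j^2\le2d.\tag{5}$$

Write $K_{jl}=\langle a_j,a_l\rangle$ with real vectors $a_l$. Put $\Sigma=\sum_{l\in I'}a_la_l^\top$ and $w_j=a_j^\top(\Sigma-z)^{-1}a_j$. The Sherman–Morrison formula gives $\ell_j/(1-\ell_j)=a_j^\top(\Sigma+1)^{-1}a_j$, so $\ell_j$ decreases as $I$ grows. For $\lambda\ge0$ we have

$$\frac1{\sqrt2}\le\frac{\lambda+1}{|\lambda-z|}\le\frac3\eta.\tag{6}$$

Let $\Lambda=\operatorname{diag}(\sigma)$ and $R=(K\Lambda-z)^{-1}$, with rows $R_j$. For a nonzero complex vector $x$, put

$$\rho(x)=\frac{\sum_lx_l^2}{\sum_l|x_l|^2}.$$

**Lemma 1.** *Changing $\sigma_j$ from $0$ to $1$ divides $R_j$ by $1+w_j$ and multiplies $\det(1-K_I/z)$ by $1+w_j$. We always have $|\eta\Delta_jS_z|\le2$. If $\ell_j\le\frac12$, then for either value of $\sigma_j$,*

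$$\big|2\mathrm i\eta\,\Delta_jS_z-\Delta_j\rho(R_j)\big|\le12\,\omega_j,\qquad|w_j|\le\frac{6\omega_j}\eta,\qquad\frac13\le|R_j|\le\frac7\eta.\tag{7}$$

**Proof.** Let $v=(K_{lj})_{l\in I'}$ and $G=(K_{I'}-z)^{-1}$. Let $u=(-Gv,1)$ on $J$, extended by zero. The Schur complement

$$\psi=K_{jj}-z-v^\top Gv$$

satisfies $\psi=-z(1+w_j)$ and $\operatorname{Im}\psi=-\eta|u|^2$.

Multiplying out shows that $u^\top(K\Lambda-z)$ equals $-ze_j^\top$ if $\sigma_j=0$ and $\psi e_j^\top$ if $\sigma_j=1$. So $R_j$ equals $-u^\top/z$ and $u^\top/\psi$ in the two cases. The ratio of determinants is $-\psi/z$. This proves the first assertion.

Block inversion gives $\Delta_jS_z=u^\top u/\psi+1/z$, so $|\eta\Delta_jS_z|\le2$. Since $\bar\psi=\psi+2\mathrm i\eta|u|^2$ and $\bar z=z-2\mathrm i\eta$, we obtain the identity

$$\Delta_j\rho(R_j)=\rho(u)\Big(\frac{\bar\psi}\psi-\frac{\bar z}z\Big)=2\mathrm i\eta\,\Delta_jS_z+\frac{2\mathrm i\eta}z\big(\rho(u)-1\big).$$

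Now let $\ell_j\le\frac12$. We have $(K_J+1)^{-1}e_j=(1-\ell_j)(-(K_{I'}+1)^{-1}v,1)$, and hence $|(K_{I'}+1)^{-1}v|\le2\omega_j$. By (6),

$$|Gv|\le6\omega_j/\eta.\tag{8}$$

Since $|\rho(u)-1|\le2|Gv|^2/(1+|Gv|^2)\le|Gv|$, the first bound in (7) follows. The second follows from $|w_j|\le(3/\eta)\ell_j/(1-\ell_j)$.

For the third, if $\sigma_j=0$, use $|R_j|=|u|/|z|$ and (8). If $\sigma_j=1$, then $|R_j|=|(K_J-z)^{-1}e_j|$. This is at most $1/\eta$, and it is at least $(1-\ell_j)/\sqrt2$ by (6). □

The next lemma recovers $\rho$ exactly from eight random projections. It is in the spirit of Grothendieck's identity for Gaussian signs.

**Lemma 2.** *There is a function $g:\mathbb C^8\setminus\{0\}\to\mathbb C$ with $|g|\le2$ and $|g(y)-g(y')|\le C|y-y'|/|y|$ that has the following property. If $\Gamma$ is a real $m\times8$ standard Gaussian matrix, then $\mathbb Eg(x\Gamma)=\rho(x)$ for every nonzero row vector $x\in\mathbb C^m$.*

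**Proof.** Put $\alpha=\sum_{l\le4}(\operatorname{Re}y_l)^2$, $\beta=\sum_{l>4}(\operatorname{Im}y_l)^2$ and $g_1(y)=(\alpha-\beta)/\max(\alpha,\beta)$. For independent uniform variables $U,U'$ on $[0,1]$, we have $g_1(y)=\mathbb E\operatorname{sign}(\alpha U-\beta U')$.

When $y=x\Gamma$, the variables $\alpha U$ and $\beta U'$ are independent exponentials with means $2|\operatorname{Re}x|^2$ and $2|\operatorname{Im}x|^2$. Therefore

$$\mathbb Eg_1(x\Gamma)=\frac{|\operatorname{Re}x|^2-|\operatorname{Im}x|^2}{|x|^2}=\operatorname{Re}\rho(x).$$

The same identity holds for $g_0(y)=\mathbb E_Og_1(yO)$, where $O$ is a uniformly random $8\times8$ orthogonal matrix.

We have $|g_1(y)-g_1(y')|\le C|y-y'|/\sqrt{\alpha+\beta}$. One of $\operatorname{Re}y$ and $\operatorname{Im}y$ has length at least $|y|/\sqrt2$, and a four-dimensional projection of a uniform unit vector in $\mathbb R^8$ has integrable inverse length. Hence $|g_0(y)-g_0(y')|\le C|y-y'|/|y|$. Take $g(y)=g_0(y)+\mathrm ig_0(e^{-\mathrm i\pi/4}y)$. □

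### 3.2 SIGNS THAT INTERACT THROUGH A CONTRACTION

The small eigenvalues of $K$ may span a space of arbitrarily high dimension. The following lemma shows that the dependence they create costs only their Frobenius norm. It requires no bound on $b$.

**Lemma 3.** *Let $M\in\mathbb C^{B\times B}$ satisfy $\|M\|\le\frac16$ and $\|M\|_F\le\sqrt d$, and let $b\in\mathbb C^{B\times8}$. For $s$ uniform on $\{-1,1\}^B$, let $Y$, with rows $Y_j$, solve*

$$Y=b+M\operatorname{diag}(s)Y.$$

*Let $h>0$, and let $f:\mathbb C^8\to\mathbb C$ be $(1/h)$-Lipschitz and vanish for $|y|\ge h$. Then for every unit vector $\theta\in\mathbb R^B$ and every $q\ge2$,*

$$\Big\|\sum_{j\in B}\theta_js_jf(Y_j)\Big\|_q\le C(\sqrt d+\sqrt q).$$

**Proof.** For any $h>0$, let $\phi_h(y)=y\min\{1,(2h/|y|-1)_+\}$, applied to matrices row by row. This map is $1$-Lipschitz and bounded by $h$. It equals $y$ for $|y|\le h$ and vanishes for $|y|\ge2h$. By the contraction mapping theorem, the equation

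$$Y^h=b+M\operatorname{diag}(s)\big(Y^h-\phi_h(Y^h)\big)$$

has a unique solution, and $\|Y^h\|_F\le\frac65\|b\|_F$.

Let $H_h(s)=\{j:|Y^h_j|>h\}$. If $s'$ agrees with $s$ on $H_h(s)$, then $Y^h(s)$ also solves the equation for $s'$. By uniqueness, $Y^h(s')=Y^h(s)$. Thus the cube is partitioned into subcubes on each of which $Y^h$ is constant and the signs outside $H_h$ are independent and uniform.

Subtracting the equations for $Y$ and $Y^h$ gives

$$(1-M\operatorname{diag}(s))(Y-Y^h)=M\operatorname{diag}(s)\phi_h(Y^h),$$

and so

$$\|Y-Y^h\|_F\le\tfrac65\|M\operatorname{diag}(s)\phi_h(Y^{2h})\|_F+\tfrac15\|Y^h-Y^{2h}\|_F .$$

On a subcube of level $2h$, the matrix $\phi_h(Y^{2h})$ is constant and its rows in $H_{2h}$ vanish. On that subcube, the first norm on the right is a convex $h$-Lipschitz function of the free signs, with second moment at most $h^2\|M\|_F^2\le h^2d$. Its $L^q$ norm is therefore at most $Ch(\sqrt d+\sqrt q)$.

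Let $E_h$ be the $L^q$ norm of $\|Y-Y^h\|_F$. We obtain $E_h\le Ch(\sqrt d+\sqrt q)+\frac15(E_h+E_{2h})$, and hence

$$E_h\le Ch(\sqrt d+\sqrt q)+\tfrac14E_{2h}.$$

Since $\sup_hE_h<\infty$, iteration gives $E_h\le Ch(\sqrt d+\sqrt q)$.

Finally, $|f|\le1$, and $f(Y_j^h)=0$ for $j\in H_h$. So on each subcube of level $h$, the sum $\sum_j\theta_js_jf(Y_j^h)$ is an ordinary Rademacher sum, with $L^q$ norm at most $C\sqrt q$. It differs from the sum in the statement by at most $\|Y-Y^h\|_F/h$. □

### 3.3 THE AVERAGED GRADIENT OF THE RESOLVENT

**Proof of Proposition 3.3.** It suffices to bound $|\mathbb E_B\sum_{j\in B}\theta_j\eta\Delta_jS_z|$ for every real vector $\theta$ with $|\theta|\le1$.

*Step 1: removing points of large leverage.* We use half of the points to control the leverages of the rest, as in (Cohen et al., 2015). Let $U$ be an independent uniformly random subset of $B$. Let $\ell_j^0$ be the leverage computed with $I_0=I\setminus U$ in place of $I$. It depends neither on $\sigma_j$ nor on whether $j\in U$. Hence

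$$\mathbb E\sum_{j\in B}(\ell_j^0)^2=4\,\mathbb E\sum_{j\in B\cap I_0}(\ell_j^0)^2\le4d .$$

The expected sum over $B$ is twice the expected sum over $U$. Put $B'=\{j\in U:\ell^0_j\le\frac12\}$. Since $|\eta\Delta_jS_z|\le2$, the indices in $U\setminus B'$ contribute at most $C\sum_j|\theta_j|\mathbb E\ell_j^0\le C\sqrt d$.

The set $B'$ is determined by $U$ and the coordinates outside $U$. Given $U$ and the coordinates outside $B'$, those in $B'$ are still uniform. For all their values, $\ell_j\le\ell_j^0\le\frac12$ on $B'$.

We may therefore replace $B$ by $B'$ and assume that $\ell_j\le\frac12$ for all $j\in B$ and all values of the coordinates in $B$. We also delete from $K$ the indices outside $B$ with $\sigma_j=0$, which does not increase $D_K(1)$. Now $I^c\subseteq B$. The matrix $R$ is block triangular with diagonal blocks $(K_I-z)^{-1}$ and $-1/z$, and the rows of its off-diagonal block are bounded by (8). With (5), this gives

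$$\mathbb E_B\|R\|\le C\sqrt d/\eta.\tag{9}$$

*Step 2: reduction to logarithmically many scales.* Let $\Gamma$ be as in Lemma 2 and independent of $\sigma$, and put $Y=R\Gamma$. From now on, $\mathbb E$ averages over $\Gamma$ and the coordinates in $B$. By (5), (7) and Lemma 2,

$$2\mathrm i\eta\,\mathbb E\sum_{j\in B}\theta_j\Delta_jS_z=\mathbb E\sum_{j\in B}\theta_j\Delta_jg(Y_j)+O(\sqrt d).$$

Write $g=\sum_{h\in2^{\mathbb Z}}g_h$, where $g_h(y)=g(y)\big(1-|\log_2(2|y|/h)|\big)_+$. Each $g_h$ is bounded, $(C/h)$-Lipschitz and supported in the annulus $h/4\le|y|\le h$.

By Lemma 1, changing $\sigma_j$ from $0$ to $1$ divides $Y_j$ by $1+w_j$. So $|\Delta_jg_h(Y_j)|\le C|w_j|$, and this increment vanishes unless one of the two values of $Y_j$ lies in the annulus. By the bounds on $|R_j|$ in (7), that event has probability at most $C\min(h,1/(\eta h))$ over $\Gamma$. Therefore

$$\mathbb E_\Gamma|\Delta_jg_h(Y_j)|\le C\,\frac{\omega_j}\eta\min\Big(h,\frac1{\eta h}\Big).$$

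By (5), the scales $h<\eta$ and $h>\eta^{-2}$ contribute $O(\sqrt d)$ in total.

At most $C\log(2/\eta)$ scales remain, and $\mathbb E\Delta_jg_h(Y_j)=2\,\mathbb Es_jg_h(Y_j)$. It is thus enough to prove, for $h\ge\eta$, that

$$\mathbb E\Big|\sum_{j\in B}\theta_js_jg_h(Y_j)\Big|\le C\sqrt{d\log(2d/\eta)}.\tag{10}$$

*Step 3: a family with $O(d)$ parameters.* Split $K=K^++K^-$ into its spectral parts with eigenvalues above $\frac16$ and at most $\frac16$. Then

$$\operatorname{rank}K^+\le49d,\qquad\|K^-\|\le\tfrac16,\qquad\|K^-\|_F\le\tfrac76\sqrt d .$$

Let $\Pi$ be the orthogonal projection onto the range of $K^+$. Let $\mathcal V$ be the space of complex eight-column matrices $X$ with $\Pi X=X$. Its real dimension is at most $Cd$. For fixed $\Gamma$ and $X\in\mathcal V$, define

$$Y(s,X)=(z-K^-\Lambda)^{-1}(X-\Gamma),\qquad Z(s,X)=\sum_{j\in B}\theta_js_jg_h(Y_j(s,X)).$$

The equation $(K\Lambda-z)Y=\Gamma$ says that $Y=Y(s,X^*)$, where

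$$X^*=K^+\Lambda Y=\Pi\big(1+(z-K^-\Lambda)R\big)\Gamma\in\mathcal V .$$

So the sum in (10) is $Z(s,X^*)$. By (9) and the bound on the rank of $\Pi$, we have $\mathbb E\|X^*\|_F\le Cd/\eta$.

Extend $s$ by zero outside $B$, and write $\Lambda=\bar\Lambda+\frac12\operatorname{diag}(s)$ with $\bar\Lambda=\mathbb E_B\Lambda$. Then

$$Y(s,X)=(z-K^-\bar\Lambda)^{-1}(X-\Gamma)+M\operatorname{diag}(s)Y(s,X),\qquad M=\tfrac12(z-K^-\bar\Lambda)^{-1}K^- .$$

Both $(z-K^-\bar\Lambda)^{-1}$ and $(z-K^-\Lambda)^{-1}$ have norm at most $\frac65$. Thus $\|M\|\le\frac16$ and $\|M\|_F\le\sqrt d$, and $Z(s,\cdot)$ is $(C/h)$-Lipschitz in the Frobenius norm. Restricting to the rows in $B$ and applying Lemma 3 gives, for every fixed $\Gamma$ and $X$,

$$\|Z(\cdot,X)\|_q\le C(\sqrt d+\sqrt q).$$

*Step 4: a net.* For an integer $a\ge1$, let $W_a$ be the supremum of $|Z(s,X)|$ over the ball $\|X\|_F\le e^ah$ in $\mathcal V$. This ball has an $h$-net of size at most $e^{q_a}$, where $q_a=Cad\ge3a$. Hence $\|W_a\|_{q_a}\le C\sqrt{ad}$ for every fixed $\Gamma$.

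By Markov's inequality, $W=\sup_aW_a/\sqrt{ad}$ satisfies $P\{W>Cx\}\le\sum_{a\ge1}x^{-3a}$ for $x\ge2$. So $\mathbb EW^2\le C$.

Let $a^*$ be the least $a\ge1$ with $\|X^*\|_F\le e^ah$. Jensen's inequality and $h\ge\eta$ give $\mathbb Ea^*\le C\log(2d/\eta)$. Since $|Z(s,X^*)|\le W\sqrt{a^*d}$, the Cauchy–Schwarz inequality proves (10). □

### 3.4 FROM THE RESOLVENT TO THE COUNTING FUNCTION

**Proof of Theorem 3.2.** *Smoothing.* For $\lambda\ge0$ and $0<\eta\le1$, let

$$f_\eta(\lambda)=\frac1\pi\arg\Big(1-\frac\lambda{1+\mathrm i\eta}\Big),\qquad F_\eta(I)=\operatorname{tr}f_\eta(K_I).$$

The function $f_\eta$ increases from $f_\eta(0)=0$ and stays below $1$. By interlacing, $0\le\Delta_jF_\eta<1$. Lemma 1 then gives $\Delta_jF_\eta=\frac1\pi\arg(1+w_j)$, and so

$$0\le\Delta_jF_\eta\le\min(1,C\omega_j/\eta).\tag{11}$$

When $\ell_j>\frac12$, this holds because $\omega_j>\frac12$. Differentiation gives $\partial_\eta F_\eta=-\frac1\pi\operatorname{Re}S_{1+\mathrm i\eta}$.

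Put $\eta_0=\varepsilon/d$ and

$$f=f_{\eta_0}-\frac{2\eta_0}{1+\eta_0^2}f_1,\qquad F(I)=\operatorname{tr}f(K_I).$$

The second term cancels the linear term in the power series of $f_{\eta_0}$. Since $|\operatorname{Im}(1+\mathrm i\eta)^{-l}|\le l\eta$, we get $|f(\lambda)|\le C\eta_0\lambda^2$ for $\lambda\le\frac12$. For $\lambda>\frac12$ with $|\log\lambda|\ge\varepsilon$, we have $|f(\lambda)-\mathbf 1\{\lambda>1\}|\le C\eta_0/\varepsilon$. Everywhere, $-2\eta_0\le f\le1$. As $\sum_i\min(1,\lambda_i(K_I)^2)\le4d$, it follows that

$$N_{K_I}(e^{\varepsilon})-C\le F(I)\le N_{K_I}(e^{-\varepsilon})+C.\tag{12}$$

Integrate Proposition 3.3 against $\mathrm d\eta/\eta$ over $[\eta_0,1]$, and use (5) and (11) for $F_1$. For every $B$ and all values of the other coordinates, this gives

$$\sum_{j\in B}(\mathbb E_B\Delta_jF)^2\le CdL^5.\tag{13}$$

By (5) and (11) we also have $|\Delta_jF|\le1$ and $\mathbb E\sum_j(\Delta_jF)^2\le Cd/\eta_0^2$.

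*Concentration.* Reveal the coordinates of $\sigma$ in an independent, uniformly random order, and let $B$ be the set not yet revealed. The next increment of the martingale $\mathbb E_BF$ is $\frac12s_j\mathbb E_B\Delta_jF$, with $j$ uniform in $B$. By (13), its conditional variance is at most $CdL^5/|B|$.

Stop when $|B|=\lfloor\tau m\rfloor$, where $\tau=\delta\eta_0^2/d$. The predictable variation is then at most

$$CdL^5\sum_{l=\lfloor\tau m\rfloor+1}^m\frac1l\le CdL^5\Big(1+\log\frac1\tau\Big)\le CdL^6 .$$

By Freedman's inequality, $|\mathbb E_BF-\mathbb EF|\le C\sqrt d\,L^{7/2}$ with probability at least $1-\delta/2$.

For the remaining coordinates, the Efron–Stein inequality gives

$$\mathbb E(F-\mathbb E_BF)^2\le\tau\,\mathbb E\sum_j(\Delta_jF)^2\le C\delta .$$

So $|F-\mathbb E_BF|\le C$ with probability at least $1-\delta/2$. Together with (12), this proves (2) with $\mathbb EF$ in place of $\nu$. Since counting functions are nonnegative and $N_{K_I}(e^\varepsilon)\le4d$, we may take $\nu$ to be the integer in $[0,4d]$ nearest to $\mathbb EF$.

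*The effective dimension.* Let $H=K(K+1)^{-1}$. The Schur complement inequality $((K+1)^{-1})_I\succeq(K_I+1)^{-1}$ gives $0\preceq H_I\preceq K_I(K_I+1)^{-1}$. Therefore

$$D_{K_I}(1)\ge\|H_I\|_F^2=\sigma^\top(H\circ H)\sigma,$$

where $\circ$ is the entrywise product. The matrix $H\circ H$ is positive semidefinite, with nonnegative entries and row sums at most $1$. So $(\sigma^\top(H\circ H)\sigma)^{1/2}$ is a convex $1$-Lipschitz function of $\sigma$. Its second moment is at least $\frac14\|H\|_F^2=\frac14(d-1)$. Convex concentration now gives (3). □

## 4 CASE STUDY: POWER-LAW SPECTRA

Kernels of finite smoothness typically have polynomially decaying spectra. For these, Corollary 3.1 gives a relative error that decreases with the index. The hypotheses below concern only the observed eigenvalues $\lambda_j=\lambda_j(K_n)$.

**Theorem 4.1.** *Take Assumption 1, and fix $A\ge1$, $2\le i\le n/2$ and $\delta\in(0,\frac12]$. Put $r=\lceil C\sqrt{Ai}\log^4(Ai^2/\delta)\rceil$, with the constant of Theorem 3.1, and suppose that $r\le i/2$. With probability at least $1-\delta$ the following implication holds. If*

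$$\lambda_{2i}>0,\qquad d_{2i}\le Ai,\qquad\lambda_{i-r}\le(1+Ar/i)\,\lambda_{i+r},$$

*then*

$$\Big|\log\frac{\lambda_i}{\mu_i}\Big|\le\frac{Ar+1}{i}=O\Big(\frac{A^{3/2}\log^4(Ai/\delta)}{\sqrt i}\Big).$$

**Proof.** Apply Corollary 3.1 with $\varepsilon=1/i$. The bound on $d_{2i}$ gives $r_{i+r}\le r_{2i}\le r$. Hence both $\mu_i/\lambda_i$ and $\lambda_i/\mu_i$ are at most $(1+1/i)\lambda_{i-r}/\lambda_{i+r}$. □

A spectrum $\lambda_j\propto j^{-\alpha}$ with $\alpha>\frac12$ satisfies the hypotheses with $A$ depending only on $\alpha$. For comparison, take a bounded kernel with $\lambda_j\approx j^{-\alpha}$. Theorem 2.1 gives relative error $i^\alpha/\sqrt n$, and operator Bernstein inequalities improve this to about $(i^\alpha/n)^{1/2}$. Theorem 2.2 gives $\sqrt n/i$. Up to logarithms, Theorem 4.1 improves on all three when $n^{1/(1+\alpha)}\ll i\ll n$. For $\alpha>2$, this range includes the indices $n^{1/\alpha}\ll i\ll\sqrt n$, at which all three earlier relative bounds exceed one.

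The rate $i^{-1/2}$ cannot be improved under Assumption 1. Take $P$ uniform on $(0,1]$ and $k(x,y)=x^{-\alpha}\mathbf 1\{x=y\}$. Then $(n\lambda_i)^{-1/\alpha}$ is the $i$-th uniform order statistic, whose relative fluctuation is of order $i^{-1/2}$ for $i\le n/2$.

## 5 CONCLUDING REMARKS

The spacing of the sample spectrum controls the fluctuations of kernel eigenvalues for every kernel and every distribution. Up to logarithms, the number of gaps needed in the worst case is the square root of the effective dimension, whatever the sample size.

The theorem compares eigenvalues with their medians or with a second sample, and it does not bound their bias relative to the integral operator. For a fixed leading eigenvalue as $n\to\infty$, the bounds of Section 2 remain the appropriate ones. We have not optimized the constant or the power of the logarithm. We also do not know whether one can take $\varepsilon=0$, since our proof pays for each scale of $\eta$ separately.
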